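# Noisy Phase Retrieval with Truthful Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study phase retrieval when $m$ Gaussian sampling vectors in $\mathbb{R}^d$ are hidden among polynomially many adversarial ones, and every intensity is measured honestly. Without noise, such outliers are harmless. We show that at any constant noise level $\sigma>0$ they raise the exponent of $d$ in the number of Gaussian vectors needed for efficient recovery. Up to an arbitrarily small change in the exponent, this number is $d^{\min\{3/2,\ 1+\sigma^2/(1+\sigma^2)\}}$ for nontrivial correlation with the signal. For arbitrarily small error, it is the larger of that quantity and $d^{5/4}$. We give polynomial-time algorithms above both thresholds and low-degree lower bounds below them. With unlimited computation, any exponent above $1$ suffices.

## 1 Introduction

Detectors in optics and crystallography record the intensity of a wave and lose its phase. Phase retrieval asks for the signal behind such measurements. We consider the real-valued problem, with noise entering before the detector.

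**Definition 1.1 (Noisy Phase Retrieval).** *Let $x\in\mathbb{R}^d$ be a unit vector and let $\sigma>0$. A sampling vector $a_i$ produces the intensity $y_i=(\langle a_i,x\rangle+\sigma\xi_i)^2$. The $\xi_i\sim\mathcal{N}(0,1)$ are independent of each other and of all sampling vectors. The error of an estimate $z$ is $\mathrm{err}(z)=\sin\angle(z,x)$.*

This noise arises, for example, when the hardware perturbs each sampling vector by $\mathcal{N}(0,\sigma^2I)$.

The paper [1] solves noiseless Gaussian phase retrieval when a small constant fraction of the pairs $(a_i,y_i)$ is arbitrary. Its Appendix C defeats an earlier algorithm with an adversary who chooses bad sampling vectors but reports their intensities correctly. We ask whether such an adversary can make the problem itself harder.

**Definition 1.2 (Truthful Outliers).** *An adversary who knows $x$ chooses at most $n-m$ vectors. These are shuffled together with $m$ independent $\mathcal{N}(0,I)$ vectors, and all are measured as in Definition 1.1. An* adaptive *adversary also sees the Gaussian vectors before choosing.*

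**Problem 1.3.** *Fix known constants $\sigma>0$ and $1<\mu\le\nu$. Let $m=\lceil d^\mu\rceil$ and $n=\lceil d^\nu\rceil$. Given samples generated as in Definition 1.2, find $z$ with small error.*

When $\sigma=0$, the outliers do no harm. Already $O(d)$ Gaussian measurements make $xx^\top$ the only positive semidefinite (PSD) solution of $a_i^\top Xa_i=y_i$ [6], and further correct equations cannot change this. They also do no harm in noisy linear regression, where extra rows only decrease the covariance of least squares. This leaves the following question:

> *How many Gaussian measurements does efficient noisy phase retrieval need when they are hidden among truthful outliers?*

### 1.1 Our Results

Let $\bar\nu=\min\{\nu,2\}$ and $\beta=\min\{\sigma^2,1\}$. Define
$$\mu_{\rm weak}=\frac{1+\beta\bar\nu}{1+\beta},\qquad \mu_{\rm strong}=\max\Big\{\mu_{\rm weak},\ \frac{1+\min\{\nu,3/2\}}{2}\Big\}.$$

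**Theorem 1.4 (Main).** *In Problem 1.3, the following hold with probability $1-o(1)$.*

*(a) If $\mu>\mu_{\rm weak}$, a polynomial-time algorithm achieves error $1-\Omega(1)$, even against an adaptive adversary.*

*(b) If $\mu>\mu_{\rm strong}$, then for every constant $\eta>0$ a polynomial-time algorithm achieves error at most $\eta$.*

*(c) For every $\mu>1$, an exponential-time algorithm achieves error $o(1)$, even against an adaptive adversary.*

Both thresholds are tight in the low-degree framework [17]. For distributions $\mathbb{P},\mathbb{Q}$ on data sets, let
$$\mathrm{Adv}_D=\sup_f\ \mathbb{E}_{\mathbb{P}}f\,\big/\,(\mathbb{E}_{\mathbb{Q}}f^2)^{1/2}.$$
Here $f$ has degree at most $D$ in the sampling vectors and may depend arbitrarily on the intensities.

**Theorem 1.5 (Lower Bounds).** *Let $\delta=1$ if $\mu<\mu_{\rm weak}$. Let $\delta>0$ be a sufficiently small constant if $\mu_{\rm weak}\le\mu<\mu_{\rm strong}$. There are distributions $\mathbb{P},\mathbb{Q}$ and a constant $c>0$ such that:*

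*(a) $\mathrm{Adv}_{d^c}=1+o(1)$.*

*(b) For any constant $\eta\in(0,\delta)$, a polynomial-time algorithm for Problem 1.3 with error at most $\delta-\eta$ with probability $1-o(1)$ yields a polynomial-time test between $\mathbb{P}$ and $\mathbb{Q}$ with error probability $o(1)$.*

For $\nu\ge2$ the thresholds no longer depend on the number of outliers:

| Noise level | $\mu_{\rm weak}$ | $\mu_{\rm strong}$ |
|---|---|---|
| $0<\sigma^2\le1/3$ | $1+\sigma^2/(1+\sigma^2)$ | $5/4$ |
| $1/3\le\sigma^2\le1$ | $1+\sigma^2/(1+\sigma^2)$ | $1+\sigma^2/(1+\sigma^2)$ |
| $\sigma^2\ge1$ | $3/2$ | $3/2$ |

In particular, the exponent for accurate recovery jumps from $1$ to $5/4$ as soon as $\sigma$ is a positive constant.

Theorem 1.5 is unconditional as stated. Reading it as hardness for all efficient algorithms relies on the low-degree heuristic, which is unproved. We do not treat equality at the thresholds.

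### 1.2 Our Approach and Techniques

**Step 1: Semidefinite Initialization.** Least squares over PSD matrices, applied to $N$ arbitrary vectors, has total squared prediction error $\widetilde O(\sqrt{dN})$. This suffices when $m\gg\sqrt{dN}$. We can take $N\lesssim d^2$, because linear regression on the matrices $a_ia_i^\top$ removes the noise from all but about $d^2$ intensities. When $\sigma<1$ we do better by adding one convex constraint, which says that few of the largest intensities can be blamed on noise.

**Step 2: Third-Moment Refinement.** Given a rough estimate $z$, every sample satisfies a cubic identity in $x-z$, up to centered noise. We find the minimum-norm solution of a relaxation of this identity. If its norm is large, it reveals a direction correlated with $x-z$. If its norm is small, it gives a polynomial that is small on Gaussian vectors and large on many of the samples, which we delete. This continues until about $d^{3/2}$ samples remain. Least squares then needs only $m\gg d^{5/4}$.

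**Lower bounds.** For the weak threshold, the outliers satisfy $|\langle a,x\rangle|=1$, so their intensities contribute only noise. For the strong threshold we reveal most of $x$. The Gaussian samples then carry a first-moment signal about the rest. We cancel it with a few more truthful outliers, using the fact that an intensity does not show the sign of $\langle a,x\rangle$.

### 1.3 Related and Prior Works

**Outlier-Robust Phase Retrieval.** The algorithms of [1, 4, 9] allow false intensities, but need most samples to be clean. Here the Gaussian fraction is polynomially small. Our first program extends PhaseLift, and inequality (3) below is a version of its dual certificate [6].

**Semi-Random Models.** Helpful adversaries go back to [2]. They have been studied for matrix completion [7], matrix sensing [13] and sparse recovery [15], mainly as obstacles to fast algorithms on problems that convex programming solves. They can move statistical thresholds [22] and computational thresholds [3] in graph problems. The work [18] studies correctly labeled insertions in classification and asks about their computational effect under distributional assumptions. We know of no earlier determination of the exponents in Problem 1.3.

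**Techniques.** We borrow several ideas:

- The preprocessing is data fission [20].
- Filtering is standard in robust statistics [11], and we grow a subspace as in [10].
- Lemma 5.1 adapts the tensor certificate of Ge and Ma [14].
- The role of the tails is familiar from sparse mixture detection [5].
- The lower bounds use hidden-direction distributions [12] and the Hermite calculation of [8, 21].

## 2 Preliminary and Background

**Notation.** Let $\ell=\ln d$ and $L=2\ell^3$. We take $d$ large, let constants depend on $\sigma,\mu,\nu,\eta$, and hide powers of $\ell$ in $\widetilde O(\cdot)$. "With high probability" (w.h.p.) means $1-d^{-\Omega(1)}$. We write $G$ for the set of Gaussian indices, $s_i=\langle a_i,x\rangle$, and $P_V$ for the projector onto $V$. Matrix norms are spectral. The variable $Z$ is $\mathcal{N}(0,1)$, with density $\varphi$. We use real arithmetic and ignore the exponentially small errors of convex solvers.

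**Concentration.** The first lemma follows from Bernstein's inequality and a net of the sphere [24]. The second is a consequence of the matrix Bernstein inequality [23].

**Lemma 2.1.** *Let $g_1,\dots,g_k$ be i.i.d. $\mathcal{N}(0,I)$ with $k\ge d\ell^2$, and fix $f:\mathbb{R}^d\to[-2,2]$. With probability at least $1-e^{-d\ell^2}$, the matrix $\frac1k\sum_if(g_i)g_ig_i^\top$ is within $C_0\ell\sqrt{d/k}$ of its mean, where $C_0$ is an absolute constant.*

**Lemma 2.2.** *Let $A_i$ be $\mathrm{poly}(d)$ fixed symmetric matrices of size $\mathrm{poly}(d)$. Let $e_i$ be independent and centered, with subexponential norm $\widetilde O(1)$. With probability $1-d^{-\omega(1)}$, $\|\sum_ie_iA_i\|\le\widetilde O(1)\|\sum_iA_i^2\|^{1/2}$.*

Let $\psi(t)=(\mathbb{1}\{|t|>1\}-\Pr[|Z|>1])/(2\varphi(1))$. Then $|\psi|\le2$, $\mathbb{E}\psi(Z)=0$ and $\mathbb{E}[\psi(Z)Z^2]=1$. Hence, for unit $v$ and $g\sim\mathcal{N}(0,I)$,
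$$\mathbb{E}[\psi(\langle g,v\rangle)gg^\top]=vv^\top.\tag{1}$$

**Pseudo-Expectations.** A pseudo-expectation $\widetilde{\mathbb{E}}$ is a linear functional on polynomials of degree at most $6$ in $h\in\mathbb{R}^d$, with $\widetilde{\mathbb{E}}1=1$ and $\widetilde{\mathbb{E}}f^2\ge0$ for $\deg f\le3$. It *satisfies* a quadratic inequality $q\ge0$ if $\widetilde{\mathbb{E}}[qf^2]\ge0$ for $\deg f\le2$. These are semidefinite constraints of polynomial size.

**Preprocessing.** We need to discard samples with large $|s_i|$ without biasing the noise. Draw independent $\zeta_i\sim\mathcal{N}(0,1)$. Keep sample $i$ if $\|a_i\|^2\le2d$ and $|\sqrt{y_i}+\sigma\ell\zeta_i|\le\ell^3$. Then replace $y_i$ by $(\sqrt{y_i}-\sigma\zeta_i/\ell)^2$.

Put $\zeta_i'=\mathrm{sign}(s_i+\sigma\xi_i)\zeta_i$, which is a standard Gaussian independent of $\xi_i$ and of the vectors. The test involves only the noise $\xi_i+\ell\zeta_i'$. The new intensity involves only $\xi_i-\zeta_i'/\ell$. These two are jointly Gaussian and uncorrelated, hence independent.

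So the new intensities follow Definition 1.1 with noise level $\sigma\sqrt{1+\ell^{-2}}$, and their noise is independent of which samples were kept. We keep the names $\sigma$ and $\xi_i$. The factor $1+o(1)$ affects none of the strict inequalities below.

W.h.p. all of $G$ is kept, and every kept sample has $|s_i|\le L$ and $y_i\le4L^2$. Given the vectors and a kept set on which $|s_i|\le L$, the variables
$$e_i=y_i-\sigma^2-s_i^2=2\sigma s_i\xi_i+\sigma^2(\xi_i^2-1)$$
are independent and centered, with subexponential norm $O(L)$. All our algorithms run on the kept samples.

## 3 Phase Retrieval with Truthful Outliers

Theorem 1.4 follows from three lemmas. The first says that a proposed direction can be checked efficiently for every $\mu>1$.

**Lemma 3.1 (Checking).** *Against an adaptive adversary, the following hold w.h.p.*

*(a) For all unit $v$, we can compute in polynomial time a number $q(v)$ with $|q(v)-\langle v,x\rangle^2|\le d^{-\Omega(1)}$.*

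*(b) For all subspaces $V$ of dimension $\widetilde O(1)$, we can compute in polynomial time a vector within $d^{-\Omega(1)}$ of $P_Vx$ or $-P_Vx$.*

**Lemma 3.2 (Initialization).** *Let $\Delta=0$ if $\mu>(1+\bar\nu)/2$, and let $\Delta=\sigma\sqrt{(\bar\nu-\mu)/(\mu-1)}$ otherwise. Fix $\eta\in(0,1)$. Against an adaptive adversary, we can compute in polynomial time a subspace $V$ of dimension $O(1)$ with $\mathrm{dist}(x,V)\le\Delta+\eta$ w.h.p.*

**Lemma 3.3 (Refinement).** *Let $\mu>5/4$ and fix $\eta\in(0,1)$. Suppose we are given $z$, independent of the samples, with $\|z\|\ge\eta$ and $\eta\le\|x-z\|\le2$. We can compute in polynomial time a subspace $W$ of dimension $\widetilde O(1)$ such that, w.h.p.,*
$$\mathrm{dist}(x,W)\le\eta\qquad\text{or}\qquad\|P_W(x-z)\|\ge\ell^{-11}.$$

These are proved in Appendix A, Section 4 and Section 5, respectively.

*Proof of Theorem 1.4.* For (c), maximize $q$ over a $(1/d)$-net of the sphere.

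For (a), note that $\mu>\mu_{\rm weak}$ implies $\Delta<1$. Apply Lemma 3.2 with $\Delta+\eta<1$, and then Lemma 3.1(b). The resulting error is $\mathrm{dist}(x,V)+o(1)$.

For (b), if $\nu\le3/2$ then $\Delta=0$ and the same algorithm works. Otherwise $\mu>5/4$. Assign each sample independently and uniformly to one of the batches $0,\dots,\lceil\ell^{23}\rceil$. Given the assignment, the batches are independent. W.h.p. each is an instance of Problem 1.3 with a slightly smaller exponent $\mu'>\mu_{\rm strong}$, where surplus Gaussian vectors count as outliers.

Batch $0$ gives a subspace $V_0$ with $\|P_{V_0}x\|=\Omega(1)$ by Lemma 3.2. Decrease $\eta$ so that $\|P_{V_0}x\|\ge2\eta$. Given $V_j$, compute $z_j\approx\pm P_{V_j}x$ from batch $0$ by Lemma 3.1(b). Apply Lemma 3.3 to $z_j$ and batch $j+1$, and set $V_{j+1}=V_j+W$. Since $x$ and $-x$ give the same law of intensities, we may take the sign to be $+$.

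Suppose $\mathrm{dist}(x,V_j)\ge2\eta$. Then the hypotheses of Lemma 3.3 hold. So either $\mathrm{dist}(x,V_{j+1})\le\eta$, or
$$\mathrm{dist}(x,V_j)^2-\mathrm{dist}(x,V_{j+1})^2=\|P_{V_{j+1}}(x-P_{V_j}x)\|^2\ge\ell^{-22}/4.$$
The last subspace is therefore within $2\eta$ of $x$. Lemma 3.1(b) gives error $2\eta+o(1)$, and rescaling $\eta$ finishes the proof. ∎

## 4 Semidefinite Initialization

In this section we prove Lemma 3.2. For a set $U$ of samples, write
$$r_i(X)=a_i^\top Xa_i-s_i^2,\qquad F_U(X)=\sum_{i\in U}(a_i^\top Xa_i-y_i+\sigma^2)^2,$$
$$\mathcal{X}_U=\{X\succeq0:\ \mathrm{tr}X=1,\ a_i^\top Xa_i\le L^2\text{ for all }i\in U\}.$$

**Lemma 4.1.** *Let $N\ge d$. Let $U$ have size at most $N$ and be chosen independently of its noise. W.h.p., every $X\in\mathcal{X}_U$ with $F_U(X)\le F_U(xx^\top)$ satisfies*
$$\sum_{i\in U}r_i(X)^2\le\widetilde O(\sqrt{dN}).\tag{2}$$

We defer the proof to Appendix A. Small residuals on the Gaussian samples identify $x$. Indeed, let $G'$ index $d^{1+\Omega(1)}$ i.i.d. Gaussian vectors. By (1) and Lemma 2.1, w.h.p. $|G'|^{-1}\sum_{G'}\psi(s_i)a_ia_i^\top$ is within $o(1)$ of $xx^\top$. Taking the inner product with $xx^\top-X$ gives, for all PSD $X$ of trace one,
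$$1-x^\top Xx\le\frac{2}{|G'|}\sum_{i\in G'}|r_i(X)|+o(1).\tag{3}$$

**Algorithm 1: Semidefinite Initialization**

*Parameters:* $\theta=\eta/4$, a small constant $\gamma>0$, $N=d^{\bar\nu+\gamma}$, and $\tau=\sigma\sqrt{2\ln(N/d)}$.

1. Let $\Pi$ be the orthogonal projector onto $\{(a_i^\top Ma_i)_i:M\in\mathbb{R}^{d\times d}\}$. Set $\hat y=\Pi(y-\sigma^2\mathbf{1})$ and $H=\{i:\Pi_{ii}>d^{-\gamma}\}$.
2. Minimize $F_H(X)$ over $X\in\mathcal{X}_H$ subject to
$$|a_i^\top Xa_i-\hat y_i|\le d^{-\gamma/3}\quad\text{for all }i\notin H,\tag{4}$$
$$\sum_{i\in H}\big((\sqrt{y_i}-\tau)_+^2-a_i^\top Xa_i\big)_+\le16dL^2.\tag{5}$$
3. Return the span $V$ of the eigenvectors of $X$ with eigenvalue at least $\theta^2$.

*Proof of Lemma 3.2.* The program is convex, and $\dim V\le\theta^{-2}$. Since $\mathrm{tr}\,\Pi\le d^2$, we have $|H|\le\min\{n,d^{2+\gamma}\}\le N$.

*Feasibility of $xx^\top$.* The vector $(s_i^2)_i$ is fixed by $\Pi$, so $\hat y_i-s_i^2=\sum_j\Pi_{ij}e_j$. As $\sum_j\Pi_{ij}^2=\Pi_{ii}$, Lemma 2.2 gives (4) for $xx^\top$. It follows that every feasible $X$ has $|r_i(X)|\le2d^{-\gamma/3}$ outside $H$.

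Next, $\Pr[\sigma|\xi_i|>\tau]\le2d/N$, so w.h.p. at most $4d$ indices of $H$ have $\sigma|\xi_i|>\tau$. Only these contribute to (5) at $xx^\top$, and each contributes at most $4L^2$.

*Case $\mu>(1+\bar\nu)/2$.* For small $\gamma$, (2) and (4) give
$$\sum_{i\in G}r_i(X)^2\le\widetilde O(\sqrt{dN})+4md^{-2\gamma/3}=o(m).$$
By (3) and Cauchy–Schwarz, $x^\top Xx\ge1-o(1)$. Also $x^\top Xx\le\|P_Vx\|^2+\theta^2$. Hence $\mathrm{dist}(x,V)\le\theta+o(1)$.

*Case $\mu\le(1+\bar\nu)/2$.* Here $\mu<\bar\nu$. Put $\Delta'=\Delta+\theta$. Since $(\Delta^2+\sigma^2)(\mu-1)=\sigma^2(\bar\nu-1)$, we can choose $\gamma$ so that
$$(\Delta'^2+\sigma^2)(\mu-1-\gamma)>\sigma^2(\bar\nu-1+\gamma).$$
Let $(t,t')$ be the positive multiple of $(\Delta',\sigma)$ with $t^2+t'^2=2(\mu-1-\gamma)\ell$. Then
$$\sigma t'\le\tau\qquad\text{and}\qquad\Delta't+\sigma t'-\tau\to\infty.\tag{6}$$

Fix a unit vector $u$ with $\langle u,x\rangle\ge0$. Choose a unit $u'\perp u$ such that $x$ is a nonnegative combination of $u$ and $u'$. Let
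$$J=\{i\in G:\ \langle a_i,u\rangle\in[t,t+1],\ \langle a_i,u'\rangle\in[0,1],\ \xi_i\in[t',t'+1]\}.$$
Then $\mathbb{E}|J|=d^{1+\gamma-o(1)}$. Let $a_i^\perp$ be the component of $a_i$ orthogonal to $u$ and $u'$. These components are independent of $J$. By Chernoff's bound and Lemma 2.1, except with probability $e^{-\Omega(d\ell^2)}$,
$$|J|\ge d^{1+\gamma/2}\qquad\text{and}\qquad\Big\|\sum_{i\in J}a_i^\perp a_i^{\perp\top}\Big\|\le2|J|.$$
Take a union bound over $u$ in a $\theta$-net of size $e^{O(d)}$.

Since $\mathrm{tr}X=1$, at least half of $J$ has $\|X^{1/2}a_i^\perp\|\le2$. At most $16dL^2=o(|J|)$ summands in (5) exceed $1$. So some $i\in J$ has $\|X^{1/2}a_i^\perp\|\le2$ and either lies outside $H$ or has summand at most $1$.

In the first case $\|X^{1/2}a_i\|\ge s_i-1$. In the second, $\|X^{1/2}a_i\|\ge\sqrt{y_i}-\tau-1$. Using $s_i\ge t\langle u,x\rangle$ and $\sigma t'\le\tau$, both cases give
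$$t\langle u,x\rangle+\sigma t'-\tau-1\ \le\ \|X^{1/2}a_i\|\ \le\ t\|X^{1/2}u\|+4.$$
By (6), $\langle u,x\rangle\le\|X^{1/2}u\|+\Delta'$. This is trivial when $\langle u,x\rangle<0$, so it holds on the whole net. It therefore holds for every unit $u$ with an extra $2\theta$ on the right.

Take $u$ in the direction of $x-P_Vx$. Then $\|X^{1/2}u\|\le\theta$, and so $\mathrm{dist}(x,V)\le\Delta+4\theta$. ∎

## 5 Third-Moment Refinement

In this section we prove Lemma 3.3. Put $h^*=x-z$ and $c_i=\langle a_i,z\rangle$. A pseudo-expectation defines three polynomials in $a$:
$$p_1(a)=\widetilde{\mathbb{E}}\langle a,h\rangle,\qquad p_2(a)=\widetilde{\mathbb{E}}[\langle a,h\rangle^2-\|h\|^2],\qquad p_3(a)=\widetilde{\mathbb{E}}\langle a,h\rangle^3.$$
Each has mean zero under $g\sim\mathcal{N}(0,I)$. Let $\|p\|^2=\sum_k\mathbb{E}\,p_k(g)^2$, and define the score
$$\Phi_i(p)=\mathrm{sign}(c_i)\big[(y_i-\sigma^2-c_i^2)\,p_1(a_i)-2c_i\,p_2(a_i)-p_3(a_i)\big].$$
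Let $p^*$ come from evaluation at $h=h^*$. Substituting $y_i-\sigma^2=(c_i+\langle a_i,h^*\rangle)^2+e_i$ gives
$$\Phi_i(p^*)=2|c_i|\,\|h^*\|^2+\mathrm{sign}(c_i)\,e_i\langle a_i,h^*\rangle.\tag{7}$$
So the score has positive mean on every sample with $c_i\neq0$, whether or not it is an outlier.

For a set $U$, write $\Lambda_U=I+|U|^{-1}\sum_{i\in U}a_ia_i^\top$. The next lemma, proved in Appendix B, shows that these polynomials generalize once there are more than $d^{3/2}$ samples.

**Lemma 5.1.** *Suppose $|U|\ge d^{3/2}$, $\|a_i\|^2\le2d$, and $|\langle a_i,a_j\rangle|\le\ell\sqrt{2d}$ for distinct $i,j\in U$. For independent uniform signs $\varepsilon_i$ and $k\in\{1,2,3\}$,*
$$\mathbb{E}_\varepsilon\sup\Big|\sum_{i\in U}\varepsilon_ip_k(a_i)\Big|\le\widetilde O\big(d^{3/4}|U|^{1/2}\big).$$
*The supremum is over pseudo-expectations satisfying $h^\top\Lambda_Uh\le10L^2$.*

**Algorithm 2: Third-Moment Refinement**

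*Parameters:* $\kappa=\eta^2/10$, $\gamma=\mu-5/4$, and $R=\lceil\ell^{19}\rceil$.

1. Let $U$ be the set of $i$ with $\kappa\|z\|\le|c_i|\le L$ and $|\langle a_i,a_{i'}\rangle|\le\ell\sqrt{2d}$ for all $i'\ne i$.
2. Assign each sample independently and uniformly to one of the parts $I_0,\dots,I_R$.
3. For $j=1,\dots,R$:
   - (a) If $|U|\le d^{3/2+\gamma}$, minimize $F_U$ over $\mathcal{X}_U$ and return the span of a top eigenvector of the minimizer.
   - (b) Let $T=U\cap I_j$. Minimize $\|p\|$ over pseudo-expectations satisfying $h^\top\Lambda_Th\le5L^2$, subject to
   $$\max_{k,\ i\in T}|p_k(a_i)|\le8L^3,\qquad\frac1{|T|}\sum_{i\in T}\Phi_i(p)\ge\kappa\eta^3.$$
   - (c) If $\|p\|>\ell^{-10}$, return the span of the top $\lceil\ell^{22}\rceil$ eigenvectors of $\Gamma=\sum_k\mathbb{E}[\nabla p_k(g)\nabla p_k(g)^\top]$.
   - (d) Delete from $U$ the set $T$ and every $i$ with $\max_k|p_k(a_i)|>\ell^{-7}$.

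*Proof of Lemma 3.3.* Every step takes polynomial time. There are $\widetilde O(1)$ rounds, so it suffices to prove each claim w.h.p. in a single round.

*The program in (b) is feasible.* Condition on all the samples and on $I_1,\dots,I_{j-1}$. Then $U$ is fixed, and $T$ contains each element of $U$ independently with a common probability $\pi\ge1/(R+1)$. Apply Lemma 2.2 with coefficients $\mathbb{1}\{i\in T\}-\pi$, first to scalars and then to the matrices $\Lambda_U^{-1/2}a_ia_i^\top\Lambda_U^{-1/2}$. Both deviations are $\widetilde O(\sqrt{d|U|})$. Hence
$$|T|=(1\pm d^{-\Omega(1)})\pi|U|\qquad\text{and}\qquad\Lambda_U\preceq2\Lambda_T.\tag{8}$$

The set $T$ is chosen without using its own noise. By (7) and Lemma 2.2, the average of $\Phi_i(p^*)$ over $T$ is at least $2\kappa\eta^3-o(1)$. The other constraints hold at $h^*$ because $\|h^*\|\le2$ and $|\langle a_i,h^*\rangle|\le2L$. So $p^*$ is feasible.

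*The algorithm returns.* The coefficients in $\Phi_i$ are at most $6L^2$ in absolute value. So for some $k$, the average of $|p_k(a_i)|$ over $T$ is at least $\kappa\eta^3/(18L^2)\ge3\ell^{-7}$.

Let $\phi(t)=\min\{|t|,8L^3\}$, which is $1$-Lipschitz and vanishes at zero. Under the same conditioning, symmetrization and contraction [19] give
$$\mathbb{E}\sup\Big|\sum_{i\in U}(\mathbb{1}\{i\in T\}-\pi)\,\phi(p_k(a_i))\Big|\le2\,\mathbb{E}_\varepsilon\sup\Big|\sum_{i\in U}\varepsilon_ip_k(a_i)\Big|.$$
Both suprema are over the class in Lemma 5.1, which contains the computed solution by (8). The right side is $\widetilde O(d^{-\gamma/2})|U|$.

By Markov's inequality and (8), the average of $\phi(p_k(a_i))$ over $U$ is w.h.p. at least $2\ell^{-7}$. Step (d) therefore deletes at least a fraction $\ell^{-7}/(8L^3)\ge\ell^{-17}$ of $U$. Since $n(1-\ell^{-17})^{R-1}<1$, the algorithm returns in (a) or (c).

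*A return in (c) is correct.* Let $u=h^*/\|h^*\|$, and let $\bar p_k$ be the conditional mean of $p_k(g)$ given $\langle g,u\rangle$. The triple $p$ has minimum norm in a convex set containing $p^*$, and $p^*$ depends only on $\langle g,u\rangle$. Thus
$$\|p\|^2\le\langle p,p^*\rangle=\langle\bar p,p^*\rangle\le\|\bar p\|\,\|p^*\|.$$
Here $\|p^*\|^2=\|h^*\|^2+2\|h^*\|^4+15\|h^*\|^6\le1000$. The Gaussian Poincaré inequality $\mathrm{Var}f(Z)\le\mathbb{E}f'(Z)^2$ and Jensen's inequality give
$$u^\top\Gamma u\ge\|\bar p\|^2\ge\|p\|^4/1000.$$
The polynomials have degree at most three, so $\mathrm{tr}\,\Gamma\le3\|p\|^2$. Also $u^\top\Gamma u\le(\|P_Wu\|^2+\ell^{-22})\,\mathrm{tr}\,\Gamma$. Together these give $\|P_Wu\|^2\ge\ell^{-21}$, and hence $\|P_Wh^*\|\ge\ell^{-11}$.

*A return in (a) is correct.* Let $G_0=G\cap I_0$ and $G_0^-=\{i\in G_0:|c_i|<\kappa\|z\|\}$. W.h.p. $|G_0|\ge m/(2R+2)$. We claim that $G_0\setminus G_0^-$ stays in $U$. This uses the fact that the adversary is not adaptive.

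W.h.p. no Gaussian vector has $|c_i|>L$, and no pair involving a Gaussian vector fails the inner product test in Step 1. So the algorithm agrees w.h.p. with the variant that tests only pairs of outliers. Run this variant without its exits, taking $p=0$ if a program is undefined or infeasible. The polynomials it computes do not depend on the vectors of $G_0$.

By Gaussian hypercontractivity, a polynomial of degree at most three exceeds $\ell^3$ times its $L^2$ norm with probability $e^{-\Omega(\ell^2)}$. So w.h.p. no round with $\|p\|\le\ell^{-10}$ deletes an element of $G_0$. This proves the claim.

The intensities of the current $U$ have not been used. Lemma 4.1 therefore gives
$$\sum_{i\in U}r_i(X)^2\le\widetilde O(d^{5/4+\gamma/2})=o(|G_0|).$$
Lemma 2.1 gives $\|\sum_{G_0^-}a_ia_i^\top\|\le(\kappa+o(1))|G_0|$, so $\sum_{G_0^-}|r_i(X)|\le(2\kappa+o(1))|G_0|$. By (3), $x^\top Xx\ge1-4\kappa-o(1)$.

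Let $v$ be a top eigenvector of $X$. Since $\mathrm{tr}X=1$ and $\|X\|\ge x^\top Xx$,
$$x^\top Xx\le\langle v,x\rangle^2+1-x^\top Xx.$$
Hence $\mathrm{dist}(x,W)^2\le8\kappa+o(1)\le\eta^2$. ∎

## 6 Low-Degree Lower Bounds

In this section we prove Theorem 1.5. Choose $\nu'>\mu$ slightly below $\bar\nu$ if $\delta=1$, and slightly below $\min\{\nu,3/2\}$ otherwise. Let $n'=\lceil d^{\nu'}\rceil$, $\alpha=2m/n'$ and $\rho=\sqrt{1-\delta^2}$.

Fix a unit vector $v_0$. Let $x=\rho v_0+\delta u$, where $u$ is a uniformly random unit vector orthogonal to $v_0$. A sampling vector is
$$a=gv_0+tu+a^\perp.$$
Here $g\sim\mathcal{N}(0,1)$, the law of $t$ given $g$ is a distribution $A_g$ specified below, and $a^\perp$ is an independent standard Gaussian orthogonal to $v_0$ and $u$.

Under $\mathbb{P}$ we draw $u$, and then $2n'$ independent such vectors with their intensities. Under $\mathbb{Q}$ the pairs $(g,y)$ have the same law, but the component of $a$ orthogonal to $v_0$ is an independent standard Gaussian.

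Each $A_g$ will contain $\mathcal{N}(0,1)$ with weight $\alpha$. So w.h.p. at least $m$ of the first $n'$ vectors come from a standard Gaussian component. An adversary who knows $x$ can generate all the others. The first $n'$ samples are therefore within total variation $o(1)$ of an instance of Problem 1.3.

Let $\mathrm{He}_k$ be the monic Hermite polynomials. Put $h_k=\mathrm{He}_k/\sqrt{k!}$ and $\lambda_k^2=\mathbb{E}\big(\mathbb{E}[h_k(t)\mid g,y]\big)^2$. The following lemma is proved in Appendix C.

**Lemma 6.1.** *We have*
$$\mathrm{Adv}_D^2\le\exp\Big(2n'\sum_{1\le k\le D}\lambda_k^2\Big(\frac D{d-1}\Big)^{k/2}\Big).$$
*If $t$ has subgaussian norm $\widetilde O(1)$, then $\lambda_k^2\le\widetilde O(1)^k$ for all $k$.*

**Decoys.** We describe $A_g$ for $g\ge0$. For $g<0$, use the law of $-t$ under $A_{|g|}$. Let $b=\rho g$ and $f=\sqrt{b^2+\delta^2}$. The *decoy law* takes the values
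$$t_\pm=(\pm f-b)/\delta\quad\text{with probabilities}\quad(1\pm b/f)/2.$$
It has mean $0$, variance $1$ and fourth moment $1+4b^2/\delta^2$. Moreover $0<t_+\le1$. Both values give $|\langle a,x\rangle|=f$, so the intensity does not distinguish them.

*Proof of Theorem 1.5(a) when $\mu<\mu_{\rm weak}$.* Here $\delta=1$ and the decoy law is uniform on $\{\pm1\}$. Let $A_g$ give it weight $1-\alpha$. By symmetry, $\lambda_k=0$ for odd $k$.

Let $Y=t+\sigma\xi$, so that $y=Y^2$. Let $q_0$ and $q_1$ be the densities of $Y$ under the decoy and Gaussian components. Then $q_1$ is the $\mathcal{N}(0,1+\sigma^2)$ density, and $q_0(Y)=\Omega(e^{-Y^2/(2\sigma^2)})$.

We have $h_2(\pm1)=0$. Under the Gaussian component, $|\mathbb{E}[h_2(t)\mid Y]|=O(1+Y^2)$. For any $0<\beta'<\beta$, Jensen's inequality gives
$$\lambda_2^2\le O(1)\int\frac{(1+Y^4)\,\alpha^2q_1^2}{\alpha q_1+(1-\alpha)q_0}\,dY\le O(\alpha^{1+\beta'})\int(1+Y^4)\,q_1^{1+\beta'}q_0^{-\beta'}\,dY.$$
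The second step uses $A+B\ge A^{1-\beta'}B^{\beta'}$. The last integral is finite, because $\beta'<\sigma^2$ is equivalent to $(1+\beta')/(1+\sigma^2)>\beta'/\sigma^2$.

Choose $\beta'$ and $\nu'$ so that $\mu<(1+\beta'\nu')/(1+\beta')$. Then $n'\lambda_2^2\le d^{1-\Omega(1)}$. The terms with $k\ge4$ in Lemma 6.1 sum to $\widetilde O(n'D^2/d^2)$, and $\nu'<2$. So the exponent is $o(1)$ for $D=d^c$ with $c$ small. ∎

*Proof of Theorem 1.5(a) when $\mu_{\rm weak}\le\mu<\mu_{\rm strong}$.* We can choose $\nu'<3/2$ with $\mu<(1+\nu')/2$. Let $\vartheta=\delta/\sigma$ and $K=\lceil\ell/\ln(1/\vartheta)\rceil$, so that $\vartheta^K\le1/d$. Below, $C$ denotes absolute constants. By taking $\delta$ small, we can make $C^K$ smaller than any prescribed positive power of $d$.

*Cancelling the first moment.* Take the nodes $\tau_i=\sqrt K(1+i/K)$ for $0\le i\le K$, with Lagrange polynomials $\mathcal{L}_i$. Put $\omega_i=\mathbb{E}[Z\mathcal{L}_i(Z)]$. Then
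$$\sum_i\omega_iP(\tau_i)=\mathbb{E}[ZP(Z)]\qquad\text{whenever }\deg P\le K.\tag{9}$$
The product formula for $\mathcal{L}_i$ gives
$$\sum_i|\omega_i|\le\mathbb{E}\big[|Z|(|Z|+2\sqrt K)^K\big]\,\frac{2^KK^{K/2}}{K!}\le C^K.$$

Set $t_i=\tau_i$ if $\omega_i<0$, and $t_i=-\tau_i-2b/\delta$ otherwise. In both cases $|b+\delta t_i|=b+\delta\tau_i$. Put $w_i=|\omega_i/t_i|\le|\omega_i|$, so that $w_it_i=-\omega_i$.

Let $A_g$ give weight $\alpha$ to $\mathcal{N}(0,1)$, weight $\alpha w_i$ to each $t_i$, and the remaining weight to the decoy law. For small $\delta$, the remaining weight is $1-d^{-\Omega(1)}$. The subgaussian norm of $t$ is $O(\sqrt\ell)$.

*Bounding $\lambda_1$ and $\lambda_2$.* Define $\tilde t$ to be $t$ on the Gaussian component, $\tau_i$ on the $i$-th atom, and $t_+$ on decoys. Then $|b+\delta t|=|b+\delta\tilde t|$. By symmetry of the noise, we may generate the intensity as $y=(f+\sigma Y)^2$, where $Y=\vartheta(\tilde t-t_+)+\xi$.

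Given $g$, the decoys ensure that $Y$ has density at least $\varphi/2$. Apply Jensen's inequality, and then Parseval's identity to the expansion $\varphi(Y-w)/\varphi(Y)=\sum_jw^j\mathrm{He}_j(Y)/j!$. This gives
$$\lambda_k^2\le2\,\mathbb{E}_g\sum_{j\ge0}\frac{\vartheta^{2j}}{j!}M_{k,j}^2,\qquad M_{k,j}=\mathbb{E}[h_k(t)(\tilde t-t_+)^j\mid g],$$
where by symmetry we may take $g$ half-normal. Decoys contribute nothing to $M_{1,j}$ or $M_{2,j}$.

By (9), $M_{1,j}=0$ for $j\le K$. For $j>K$ we have $|M_{1,j}|\le(C\sqrt j)^j$. Therefore
$$\lambda_1^2\le2\sum_{j>K}(C\vartheta^2)^j\le C^Kd^{-2}.$$
Next, $w_i|h_2(t_i)|\le|\omega_i||t_i|$. Hence
$$|M_{2,j}|\le\alpha(C\sqrt j)^j+\alpha C^K(2\sqrt K+2g/\delta)(2\sqrt K)^j.$$
Summing over $j$ gives $\lambda_2^2\le O(\alpha^2C^K)$.

The exponent in Lemma 6.1 is therefore
$$\widetilde O\Big(\frac{n'C^K}{d^2}+\frac{C^Km^2D}{n'd}+\frac{n'D^{3/2}}{d^{3/2}}\Big).$$
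Since $\nu'<3/2$ and $2\mu<1+\nu'$, this is $o(1)$ for small $\delta$ and $D=d^c$ with $c$ small. ∎

*Proof of Theorem 1.5(b).* Run the algorithm on the first $n'$ samples and normalize its output $z$. Under $\mathbb{P}$, with probability $1-o(1)$,
$$\sqrt{1-(\delta-\eta)^2}\le|\langle z,x\rangle|\le\rho+\delta|\langle z,u\rangle|.$$
So $|\langle z,u\rangle|=\Omega(1)$. Let $v$ be the normalized projection of $z$ onto $v_0^\perp$, or any unit vector in $v_0^\perp$ if this is undefined. Then also $|\langle v,u\rangle|=\Omega(1)$.

Average $\mathrm{He}_4(\langle a_i,v\rangle)$ over the other $n'$ samples. Given $u$ and $v$, the mean is $0$ under $\mathbb{Q}$. Under $\mathbb{P}$ it is
$$\langle u,v\rangle^4\,\mathbb{E}\,\mathrm{He}_4(t)=\langle u,v\rangle^4\big(4\rho^2/\delta^2-2+o(1)\big).$$
This has absolute value $\Omega(1)$, both for $\delta=1$ and for small $\delta$. The variance is $\widetilde O(1/n')$ under both laws. Comparing the absolute value of the average with $(n')^{-1/4}$ gives the test. ∎

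## 7 Conclusions and Future Directions

Correctly measured outliers open a polynomial gap between the statistical and low-degree thresholds of noisy phase retrieval. We determined the exponent of this gap at every constant noise level and for every polynomial number of outliers, for both weak and accurate recovery.

Against an adaptive adversary, our results give the weak threshold in all cases, and the strong threshold when $\sigma\ge1$ or $\nu\le3/2$. In the remaining range they place it between $\mu_{\rm strong}$ and $(1+\bar\nu)/2$, and we do not know whether adaptivity helps the adversary. It is also open whether the thresholds can be reached in nearly-linear time.

## A Omitted Proofs in Sections 3 and 4

*Proof of Lemma 3.1.* (a) Round the coordinates of $v$ to multiples of $1/n$ and renormalize. This moves $v$ by $O(\sqrt d/n)$ and leaves $e^{O(d\ell)}$ possibilities. So it suffices to treat rounded vectors. Using only the sampling vectors, deterministically find $w$ with
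$$\|w\|_\infty\le2/m,\qquad\|w\|_1\le2,\qquad\Big\|\sum_iw_ia_ia_i^\top-vv^\top\Big\|\le C_0\ell\sqrt{d/m}.$$
By (1), Lemma 2.1 and a union bound, this convex program is w.h.p. feasible for every rounded $v$. A solution is $w_i=\psi(\langle a_i,v\rangle)/m$ on $G$ and zero elsewhere.

Set
$$q(v)=\sum_iw_i(y_i-\sigma^2)=x^\top\Big(\sum_iw_ia_ia_i^\top\Big)x+\sum_iw_ie_i.$$
Since $\|w\|_2^2\le4/m$, Bernstein's inequality bounds the last sum by $O(L\ell\sqrt{d/m})$, except with probability $e^{-d\ell^2}$. Another union bound proves (a).

(b) Take an orthonormal basis $(v_j)$ of $V$. The values $q(v_j)$ and $q((v_j+v_k)/\sqrt2)$ determine every entry of $(P_Vx)(P_Vx)^\top$ in this basis to within $d^{-\Omega(1)}$. Let $zz^\top$ be the PSD matrix of rank at most one nearest to this estimate in Frobenius norm. Then
$$\|z-P_Vx\|\,\|z+P_Vx\|\le2\big\|zz^\top-(P_Vx)(P_Vx)^\top\big\|\le d^{-\Omega(1)}.$$
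So one of the two factors is $d^{-\Omega(1)}$. ∎

*Proof of Lemma 4.1.* All inverses are taken on the span of the vectors in $U$. The Kiefer–Wolfowitz theorem [16] gives a probability vector $w$ on $U$ such that
$$a_i^\top\Big(\sum_jw_ja_ja_j^\top\Big)^{-1}a_i\le d\qquad\text{for all }i\in U.$$
Let $M=\sum_{i\in U}(w_i+1/N)a_ia_i^\top$ and $b_i=M^{-1/2}a_i$. Then $\|b_i\|^2\le d$ and $\sum_ib_ib_i^\top\preceq NI$. By Lemma 2.2, $\|\sum_ie_ib_ib_i^\top\|\le\widetilde O(\sqrt{dN})$.

Every $X\in\mathcal{X}_U$, including $xx^\top$, has $\mathrm{tr}(MX)\le2L^2$. Hence
$$\Big|\sum_ie_i\,a_i^\top Xa_i\Big|=\Big|\Big\langle\sum_ie_ib_ib_i^\top,\ M^{1/2}XM^{1/2}\Big\rangle\Big|\le\widetilde O(\sqrt{dN}).$$
Finally, $F_U(X)\le F_U(xx^\top)$ rearranges to $\sum_ir_i(X)^2\le2\sum_ie_ir_i(X)$, which gives (2). ∎

## B Omitted Proofs in Section 5

*Proof of Lemma 5.1.* Let $N=|U|$, $b_i=\Lambda_U^{-1/2}a_i$ and $B_i=b_ib_i^\top$. Then $\sum_iB_i^2\preceq2dNI$. Let $w=\Lambda_U^{1/2}h$, $t_i=\langle a_i,h\rangle=\langle b_i,w\rangle$, and $S_k=\sum_it_i^k$.

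The pseudo-expectation satisfies $\|w\|^2\le10L^2$. It therefore also satisfies $\|h\|^2\le10L^2$ and $S_2\le10L^2N$. The random matrices below are polynomially bounded, so the bounds from Lemma 2.2 also hold in expectation.

For $k=1$ the supremum is at most $\widetilde O(1)\|\sum_i\varepsilon_ia_i\|$. For $k=2$ it is at most $\widetilde O(1)(\|\sum_i\varepsilon_iB_i\|+|\sum_i\varepsilon_i|)$. Both have expectation $\widetilde O(\sqrt{dN})$.

For $k=3$, write $\sum_i\varepsilon_it_i^3=\langle h,\sum_i\varepsilon_it_i^2a_i\rangle$. The Cauchy–Schwarz inequality for $\widetilde{\mathbb{E}}$ gives
$$\Big(\widetilde{\mathbb{E}}\sum_i\varepsilon_it_i^3\Big)^2\le10L^2\Big(2d\,\widetilde{\mathbb{E}}S_4+\widetilde{\mathbb{E}}\big[(w\otimes w)^\top\mathcal{M}(w\otimes w)\big]\Big)\le\widetilde O\big(d\,\widetilde{\mathbb{E}}S_4+\|\mathcal{M}\|\big),\tag{10}$$
where $\mathcal{M}=\sum_{i\ne j}\varepsilon_i\varepsilon_j\langle a_i,a_j\rangle\,B_i\otimes B_j$.

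*The off-diagonal term.* By decoupling [24], with independent signs $\varepsilon'_j$,
$$\mathbb{E}\|\mathcal{M}\|\le4\,\mathbb{E}\Big\|\sum_i\varepsilon_iB_i\otimes Y_i\Big\|,\qquad Y_i=\sum_{j\ne i}\varepsilon_j'\langle a_i,a_j\rangle B_j.$$
Lemma 2.2 gives $\max_i\|Y_i\|\le\widetilde O(d\sqrt N)$. Also $\sum_iB_i^2\otimes Y_i^2\preceq2dN\max_i\|Y_i\|^2I$. A second application of Lemma 2.2 gives $\mathbb{E}\|\mathcal{M}\|\le\widetilde O(d^{3/2}N)$.

*The diagonal term.* The Gram matrix of the tensors $a_i^{\otimes3}$ has absolute row sums at most $8d^3+\widetilde O(d^{3/2}N)=\widetilde O(d^{3/2}N)$. Hence
$$\widetilde{\mathbb{E}}S_6\le\widetilde O(d^{3/2}N)\,\widetilde{\mathbb{E}}\|h\|^6\le\widetilde O(d^{3/2}N).$$
Write $S_4=\langle h,\sum_it_i^3a_i\rangle$. The polynomials $t_i^4t_j^2+t_i^2t_j^4\pm2t_i^3t_j^3$ are squares. So Cauchy–Schwarz gives
$$(\widetilde{\mathbb{E}}S_4)^2\le10L^2\big(2d\,\widetilde{\mathbb{E}}S_6+\ell\sqrt{2d}\ \widetilde{\mathbb{E}}[S_2S_4]\big)\le\widetilde O(d^{5/2}N)+\widetilde O(\sqrt d\,N)\,\widetilde{\mathbb{E}}S_4.$$
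Since $N\ge d^{3/2}$, this implies $\widetilde{\mathbb{E}}S_4\le\widetilde O(\sqrt d\,N)$.

Substituting both bounds into (10) and taking square roots proves the lemma. ∎

## C Omitted Proofs in Section 6

*Proof of Lemma 6.1.* We allow the test to depend arbitrarily on all the pairs $(g_i,y_i)$, which can only increase the advantage. The law of these pairs is the same under $\mathbb{Q}$ and under $\mathbb{P}$ given any $u$.

Let $H_{\mathbf{j}}$ be the orthonormal Hermite polynomials on $v_0^\perp$, indexed by multi-indices $\mathbf{j}$. For $|\mathbf{j}|=k$,
$$\mathbb{E}[H_{\mathbf{j}}(a)\mid u,g,y]=\sqrt{k!/\mathbf{j}!}\ u^{\mathbf{j}}\ \mathbb{E}[h_k(t)\mid g,y].$$
Expand the test in products of these polynomials, with coefficients depending on the pairs $(g_i,y_i)$, and apply Cauchy–Schwarz. Let $u'$ be an independent copy of $u$. The multinomial theorem gives
$$\mathrm{Adv}_D^2\le\sum_{k_1+\dots+k_{2n'}\le D}\mathbb{E}\big[\langle u,u'\rangle^{\sum_ik_i}\big]\prod_i\lambda_{k_i}^2.$$
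For $j\le D$ we have $0\le\mathbb{E}\langle u,u'\rangle^j\le(D/(d-1))^{j/2}$. As $\lambda_0=1$, the sum is at most
$$\Big(1+\sum_{1\le k\le D}\lambda_k^2\Big(\frac{D}{d-1}\Big)^{k/2}\Big)^{2n'}.$$
This proves the first claim.

For the second, use $\mathrm{He}_k(t)=\mathbb{E}_Z(t+\mathrm{i}Z)^k$. Jensen's inequality and the subgaussian moment bound give
$$\lambda_k^2\le\frac{\mathbb{E}(t^2+Z^2)^k}{k!}\le\frac{(\widetilde O(1)\,k)^k}{k!}\le\widetilde O(1)^k.\qquad∎$$
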